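\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\Bd}{\mathbb B^d}
\newcommand{\V}{\mathcal V_s}
\newcommand{\Rs}{\mathcal R_s}
\newcommand{\Rloc}{\mathcal R^0}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathscr E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{Minimum-Norm Interpolation in Weighted Variation Spaces:\\
Node Geometry and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
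Let $\V$ be the weighted variation space of shallow ReLU$^s$ networks on the unit ball of $\R^d$.
Li, Shi and Zhou bounded the $L_2$ error of minimum-norm interpolation in $\V$ by $h^{(2s+1)/4}$, where $h$ is the fill distance.
With $n$ nodes, this bound is at best $n^{-(2s+1)/(4d)}$.
We prove that the worst-case error at optimally placed nodes has exact order
\[
 n^{-1/2-s/d},\qquad (n/\log n)^{-1/2-s/d},\qquad\text{or}\qquad n^{-(2s+1)/(2d-2)},
\]
according as $d(d-2)$ is smaller than, equal to, or larger than $2s$.
No deterministic method using $n$ point values has a better order.
More generally, we determine the best attainable order when the number of nodes in each cell of a boundary-adapted partition is prescribed.
For arbitrary node sets, we give upper and lower bounds with optimal exponents in terms of a boundary-adapted distance, and we characterize the sets on which $h^{(2s+1)/4}$ is the true order.
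For $d\ge2$, we also find the exact order for random nodes with a Jacobi density.
\end{abstract}

\section{Introduction}\label{sec:intro}

A network with more parameters than training samples can usually fit its data in many ways, and its accuracy depends on which fit is selected.
Choosing the fit of least norm is a standard model for the selection made by training \cite{BMR}.
For noiseless data, the worst-case error of this rule is determined by the norm and by the positions of the samples.

Let $\Bd$ be the open unit ball of $\R^d$, and let $s\ge1$ be an integer.
The weighted variation space $\V$ charges a neuron $c(\xi\cdot x-t)_+^s$ the cost $|c|(1-t)^{(d+2s)/4}$, so neurons that are active only on a small cap are cheap.
It was introduced for $s=1$ by DeVore, Nowak, Parhi and Siegel \cite{DNPS} and extended to all $s$ by Li, Shi and Zhou \cite{LSZ}.
Given $f\in\V$ and a finite set $X\subset\Bd$, let $\mathscr I_Xf$ be any solution of
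\begin{equation}\label{eq:mni}
 \min\{\|g\|_{\V}:g\in\V,\ g|_X=f|_X\}.
\end{equation}
The direct theorem of \cite{LSZ} states that
\begin{equation}\label{eq:LSZ}
 \|f-\mathscr I_Xf\|_{L_2(\Bd)}\lesssim_{d,s}h^{(2s+1)/4}\|f\|_{\V},
 \qquad h:=\sup_{x\in\Bd}\min_{y\in X}|x-y|,
\end{equation}
for small $h$.
The same paper proves a matching lower bound when all nodes keep a distance $\gtrsim h$ from the sphere, and it asks for sharp bounds that reflect the geometry of general node sets.
We consider two questions.
\begin{itemize}
 \item \emph{Given nodes:} Which geometric features of $X$ control the error?
 \item \emph{Optimal nodes:} How small can the error be made with $n$ nodes, and how should they be distributed?
\end{itemize}

For Sobolev spaces, bounds in terms of the fill distance are classical \cite{NWW}, and Krieg and Sonnleitner \cite{KS} characterize the quality of an arbitrary node set by its distance function.
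The question of optimal nodes for network model classes was raised in \cite{BBDP}.
Voigtlaender \cite{Voigt} showed that the optimal $L_2$ rate for the Fourier-analytic Barron space of smoothness $\sigma$ is $n^{-1/2-\sigma/d}$ up to logarithmic factors.
None of these classes carries a boundary weight.

For weighted classes, Liang, Qiao, Wang and Parhi \cite{LQWP} use neurons on disjoint caps to prove a curse of dimensionality in noisy regression.
Yang and Shi \cite{YS} find a competition between an interior exponent and a boundary exponent in approximation by networks of a given width.
For $\V$ itself, networks of width $n$ achieve the error $O(n^{-1/2-(2s+1)/(2d)})$ in every dimension \cite{DNPS,LSZ}, just as in the unweighted case \cite{SX}.
These results do not determine how well $\V$ can be recovered from exact point values.
To our knowledge, \eqref{eq:LSZ} is the best bound available for that problem.

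We prove the following results.
\begin{enumerate}
 \item[(1)] For every finite $X$, the worst-case error is $O(\rho_X^{s+1/2})$, where $\rho_X$ measures the largest hole after the ball is lifted to a hemisphere.
 One always has $\rho_X\le2\sqrt h$, so this contains \eqref{eq:LSZ}.
 For suitable sets of $O(h^{-d})$ nodes it doubles the exponent.
 A companion lower bound shows that \eqref{eq:LSZ} gives the true order if and only if $\rho_X\asymp\sqrt h$.
 \item[(2)] We determine, up to constants, the least worst-case error for every prescribed distribution of nodes among boundary-adapted cells.
 Optimizing the distribution gives the three rates in the abstract.
 For ReLU networks, the optimal rate is $n^{-1}$ when $d=2$ and $n^{-3/(2d-2)}$ when $d\ge3$, whereas \eqref{eq:LSZ} gives $n^{-3/(4d)}$.
 \item[(3)] For $d\ge2$, we find the exact order for independent nodes with density proportional to $(1-|x|^2)^\alpha$, $\alpha>-1$.
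 For uniform nodes it is $(\log n/n)^{(2s+1)/(2d+2)}$.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:main} states the theorems, and Section~\ref{sec:disc} comments on what remains open.
The proofs occupy Appendices~\ref{app:loc}--\ref{app:opt}, and Appendix~\ref{app:not} lists the notation.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d,s\ge1$ are integers, and implied constants depend only on $d$ and $s$ unless indicated otherwise.
We write $\Pi_s$ for the polynomials of degree at most $s$ and $\|\mu\|$ for the total variation of a measure.
Two exponents occur repeatedly:
\[
 \gamma:=s+\frac12,\qquad a:=\frac12+\frac sd.
\]

\subsection{Weighted variation spaces}

For $\xi\in\Sph$ and $t\in\R$, let $\phi_{\xi,t}(x)=(\xi\cdot x-t)_+^s$ and $H_{\xi,t}=\{x:\xi\cdot x=t\}$.
The space $\V$ consists of the functions
\[
 f(x)=\int_{\Sph\times[-1,1)}\frac{\phi_{\xi,t}(x)}{w_s(t)}\dd\mu(\xi,t),
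 \qquad w_s(t):=(1-t)^{(d+2s)/4},
\]
where $\mu$ is a finite signed measure.
The norm $\|f\|_{\V}$ is the infimum of $\|\mu\|$ over these representations.
Such functions are continuous on $\Bd$, and $\V$ embeds continuously in $L_2(\Bd)$ \cite[Appendix~A]{LSZ}.
The identity
\begin{equation}\label{eq:flip}
 \phi_{\xi,t}(x)+(-1)^s\phi_{-\xi,-t}(x)=(\xi\cdot x-t)^s
\end{equation}
lets us reverse an atom modulo $\Pi_s$.
Its right-hand sides with $|t|<1$ span $\Pi_s$, so $\Pi_s\subset\V$.

\subsection{Minimum-norm interpolation problem}

Problem \eqref{eq:mni} has a solution that is a network with at most $\#X$ neurons \cite[Proposition~2.2]{LSZ}.
Following that paper, put
\[
 \Rs(X):=\sup\{\|u\|_{L_2(\Bd)}:\|u\|_{\V}\le1,\ u|_X=0\}.
\]
If $u$ vanishes on $X$, then $u$ and $-u$ produce the same data.
Hence every recovery method based on $X$ has worst-case error at least $\Rs(X)$ on the unit ball of $\V$.
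Conversely, $f-\mathscr I_Xf$ vanishes on $X$ and has norm at most $2\|f\|_{\V}$.
Therefore
\begin{equation}\label{eq:radius}
 \Rs(X)\le\sup_{\|f\|_{\V}\le1}\|f-\mathscr I_Xf\|_{L_2(\Bd)}\le2\Rs(X)
\end{equation}
for every choice of minimizers, and we state all results in terms of $\Rs(X)$.

\subsection{Boundary-adapted geometry}\label{sec:geometry}

Lift the ball to the upper unit hemisphere of $\R^{d+1}$ by setting
\[
 r(x):=\sqrt{1-|x|^2},\qquad \hat x:=(x,r(x)),\qquad \Delta(x,y):=|\hat x-\hat y|.
\]
The metric $\Delta$ is equivalent to the Dubiner distance of polynomial approximation \cite{Dubiner}, and $r$ is $1$-Lipschitz with respect to it.
The sets
\[
 D(z,\tau):=\{x\in\Bd:\Delta(x,z)<\tau r(z)\}
\]
are convex, since $\Delta(x,z)^2=2-2x\cdot z-2r(x)r(z)$ is convex in $x$.
For $\tau\le1$, they have radial width about $\tau r(z)^2$ and tangential width about $\tau r(z)$.
They play the role of the Macbeath regions used in cap coverings \cite{BL}.
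The holes of a finite nonempty set $X\subset\Bd$ are measured by
\begin{equation}\label{eq:holes}
 \eta_X(z):=\min\Bigl\{1,\frac{\Delta(z,X)}{r(z)}\Bigr\},
 \qquad \rho_X:=\sup_{z\in\Bd}r(z)\eta_X(z).
\end{equation}

Let $\tau_0=1/(900\sqrt d)$, and fix a maximal set $\W\subset\Bd$ for which the sets $D(z,\tau_0)$, $z\in\W$, are disjoint.
It is countable.
For every $x\in\Bd$, the set $D(x,\tau_0)$ meets some $D(z,\tau_0)$, and then $\Delta(x,z)<\tau_0(2r(z)+\Delta(x,z))$.
Thus the sets $D(z,3\tau_0)$ cover $\Bd$.
We fix a partition of $\Bd$ into measurable \emph{cells} $K_z$ with
\[
 D(z,\tau_0)\subset K_z\subset D(z,3\tau_0),\qquad z\in\W.
\]

\section{Main Results}\label{sec:main}

We treat arbitrary, optimal and random nodes in turn.
The results of Section~\ref{sec:direct} are proved in Appendix~\ref{app:direct}, and the others in Appendix~\ref{app:opt}.

\subsection{The Direct Theorem for Arbitrary Nodes and Its Sharpness}\label{sec:direct}

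The first theorem requires no density or separation assumption.

\begin{theorem}\label{thm:direct}
For every finite nonempty set $X\subset\Bd$,
\begin{equation}\label{eq:direct}
 \sup_{z\in\Bd}r(z)^{\gamma}\eta_X(z)^{s+d/2}
 \ \lesssim\ \Rs(X)\ \lesssim\
 \sup_{z\in\Bd}r(z)^{\gamma}\eta_X(z)^{s+1/2}=\rho_X^{\gamma}.
\end{equation}
\end{theorem}

The two bounds have the same order for every $X$ when $d=1$.
In higher dimensions they agree whenever a largest hole has size comparable to its $\Delta$-distance from the boundary.

\begin{corollary}\label{cor:fill}
If $X$ has fill distance $h$, then $\rho_X\le2\sqrt h$ and
\[
 (\rho_X^2/h)^{(d-1)/2}\rho_X^\gamma\lesssim\Rs(X)\lesssim\rho_X^\gamma.
\]
Consequently, a family of node sets satisfies $\Rs(X)\asymp h^{(2s+1)/4}$ if and only if it satisfies $\rho_X\asymp\sqrt h$.
\end{corollary}

\begin{remark}
If $|x|\le1-\kappa h$ for all nodes, a point with $r(z)=\frac12\sqrt{\kappa h}$ shows that $\rho_X\ge\frac12\sqrt{\kappa h}$.
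Thus the corollary contains Theorems~3.1 and~3.2 of \cite{LSZ}.
In contrast, a maximal $h$-separated set for $\Delta$ has $O(h^{-d})$ points, fill distance at most $h$, and $\Rs(X)\lesssim h^{(2s+1)/2}$.
\end{remark}

\begin{remark}\label{rem:sharp}
Neither exponent of $\eta_X$ in \eqref{eq:direct} can be improved.
Examples are given at the ends of Appendices~\ref{app:direct} and~\ref{app:opt}.
\end{remark}

\subsection{Optimal Nodes}

Suppose that the number of nodes in each cell is prescribed and that their positions within the cells are free.

\begin{theorem}\label{thm:cells}
Let $(m_z)_{z\in\W}$ be nonnegative integers with finite sum. Then
\[
 \inf\{\Rs(X):\#(X\cap K_z)=m_z\text{ for all }z\in\W\}
 \ \asymp\ \max_{z\in\W}\frac{r(z)^{s+1/2}}{(1+m_z)^{1/2+s/d}}.
\]
\end{theorem}

Minimizing the right-hand side subject to $\sum_zm_z\le n$ gives the optimal rate.

\begin{theorem}\label{thm:optimal}
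For all $n\ge2$,
\[
 \inf_{\#X\le n}\Rs(X)\asymp
 \begin{cases}
  n^{-1/2-s/d},&d(d-2)<2s,\\
  (n/\log n)^{-1/2-s/d},&d(d-2)=2s,\\
  n^{-(2s+1)/(2d-2)},&d(d-2)>2s.
 \end{cases}
\]
\end{theorem}

By \eqref{eq:radius}, minimum-norm interpolation attains these rates.
No deterministic method improves their order, even with adaptively chosen nodes, as one sees by taking for $X$ the nodes it selects on zero data.

\begin{remark}
For $d\ge2$, all three rates are faster than $n^{-(2s+1)/(2d)}$.
The latter is a lower bound for the Kolmogorov widths of the unweighted variation ball \cite{SX}, which lies in a multiple of the unit ball of $\V$.
Theorem~\ref{thm:optimal} therefore cannot be obtained by comparison with a linear reconstruction operator, which is how \eqref{eq:LSZ} is proved.
\end{remark}

\subsection{Random Nodes}

\begin{theorem}\label{thm:random}
Let $d\ge2$ and $\alpha>-1$.
Let $X_n$ consist of $n$ independent points with density proportional to $(1-|x|^2)^\alpha$ on $\Bd$.
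With probability tending to one as $n\to\infty$,
\[
 \Rs(X_n)\asymp_{d,s,\alpha}
 \Bigl(\frac{\log n}{n}\Bigr)^{\min\left\{\frac12+\frac sd,\ \frac{2s+1}{2(d+1+2\alpha)}\right\}}.
\]
\end{theorem}

As $\alpha\downarrow-1$, the exponent tends to the optimal one in Theorem~\ref{thm:optimal}.

\section{Discussion and Conclusion}\label{sec:disc}

The weight $w_s$ preserves the classical rate of approximation by networks of width $n$, which is faster than $n^{-1/2}$ in every dimension.
Recovery from $n$ point values behaves differently.
When $d(d-2)>2s$, the rate is set by the need to place a node in each of many disjoint caps, and its exponent tends to zero as $d$ grows.
When $d(d-2)=2s$, all dyadic boundary layers need comparable numbers of nodes, which produces the logarithm.

Two questions are left open.
For $d\ge2$, Theorem~\ref{thm:direct} does not determine the order of $\Rs(X)$ for every individual set.
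Both of its bounds are attained, so a full description would have to account for the arrangement of the nodes within a cell.
Also, the optimal nodes are obtained by a probabilistic argument, and an explicit construction would be of interest.

\appendix
\section*{Appendix}

Appendix~\ref{app:loc} reduces the upper bounds to an unweighted problem on a cube.
Appendix~\ref{app:direct} treats arbitrary nodes.
Appendix~\ref{app:local} constructs good nodes on the cube, and Appendix~\ref{app:opt} assembles them.

\section{Localization in Weighted Variation Spaces}\label{app:loc}

\subsection{Affine charts}

Let $e_z=z/|z|$, and let $e_0$ be any unit vector.
Let $A_z$ be the symmetric matrix that multiplies $e_z$ by $r(z)^2$ and $e_z^\perp$ by $r(z)$.

\begin{lemma}\label{lem:geo}
Let $z\in\Bd$ and $r=r(z)$.
\begin{enumerate}
 \item[(i)] $\det A_z=r^{d+1}$, and $|A_z\xi|=r\sqrt{1-(\xi\cdot z)^2}$ for $\xi\in\Sph$.
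 \item[(ii)] If $|y|\le1/4$, then $x=z+A_zy$ lies in $\Bd$ and $\Delta(x,z)\le3r|y|$.
 \item[(iii)] If $x,x'\in D(z,L)$, then $|A_z^{-1}(x-x')|\le(2+L)\Delta(x,x')/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $|A_z\xi|^2=r^2-r^2(1-r^2)(\xi\cdot e_z)^2$.
In (ii), $|x|^2-|z|^2=2r^2z\cdot y+|A_zy|^2$ has modulus at most $\frac94r^2|y|<r^2$.
Hence $x\in\Bd$ and $|r(x)-r|\le\frac94r|y|$, while $|x-z|\le r|y|$.

For (iii), put $v=x-x'$.
The vector $\hat x-\hat x'$ is orthogonal to $(\hat x+\hat x')/2$, which is within $Lr$ of $\hat z$.
So $|\hat z\cdot(\hat x-\hat x')|\le Lr\Delta(x,x')$, and therefore $|z\cdot v|\le(L+1)r\Delta(x,x')$.
Now use $|A_z^{-1}v|^2=|v|^2/r^2+(z\cdot v)^2/r^4$.
\end{proof}

Set $\Omega_0=[-1,1)^d$, $\Omega=[-3,3]^d$ and $T_zy=z+9\tau_0A_zy$.
The lemma gives
\begin{equation}\label{eq:chart}
 K_z\subset T_z\Omega_0,\qquad T_z\Omega\subset D(z,\tfrac1{10}),\qquad
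 |D(z,\tau)|\asymp\tau^dr(z)^{d+1}\quad(0<\tau\le1).
\end{equation}
For $0<\rho\le1/4$, the cells with $\rho\le r(z)\le4\rho$ cover $\{2\rho\le r\le3\rho\}$ and lie in $\{r\le5\rho\}$.
Both sets have volume $\asymp\rho^2$, so
\begin{equation}\label{eq:count}
 \#\{z\in\W:\rho\le r(z)\le4\rho\}\asymp\rho^{1-d}.
\end{equation}
Distinct $z,z'\in\W$ satisfy $\Delta(z,z')\ge\tau_0r(z)$.
This yields the \emph{packing bound}: a ball of radius $O(\rho)$ in $\R^{d+1}$ contains $O(1)$ points $\hat z$ with $z\in\W$ and $r(z)\ge\rho$.

\subsection{Reduction to a cube}

Let $\K(M)$ be the set of functions on $\R^d$ of the form
\begin{equation}\label{eq:K}
 v=P+\int\phi_{\xi,t}\dd\nu(\xi,t),\qquad P\in\Pi_s,\quad\|\nu\|\le M,
\end{equation}
where $\nu$ is a compactly supported signed measure on $\Sph\times\R$.
For finite $Y\subset\Omega$, let
\[
 \Rloc(Y):=\sup\{\|v\|_{L_2(\Omega_0)}:v\in\K(1),\ v|_Y=0\}\in[0,\infty].
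\]
The next proposition bounds the global error by the largest local error, with no loss from the number of cells.

\begin{proposition}\label{prop:loc}
Let $X\subset\Bd$ be finite, and let $Y_z=\Omega\cap T_z^{-1}X$.
For every $\rho>0$,
\[
 \Rs(X)\lesssim\rho^\gamma+\max_{z\in\W,\ r(z)\ge\rho}r(z)^\gamma\Rloc(Y_z),
\]
where an empty maximum is zero.
\end{proposition}

\begin{proof}
Since $\Rs(X)\lesssim1$, we may assume that $\rho\le1/4$ and that the maximum is finite.
Let $\|u\|_{\V}\le1$ and $u|_X=0$.
Write $\varpi=\sqrt{1-t^2}$.
We have $\varpi^{s+d/2}\lesssim w_s(t)$, so reversing the atoms with $t<0$ by \eqref{eq:flip} gives
\[
 u=P+\int_{\Sph\times[0,1)}\varpi^{-s-d/2}\phi_{\xi,t}\dd\mu,
 \qquad P\in\Pi_s,\quad\|\mu\|\lesssim1.
\]

\emph{Step 1: small caps.}
For $t\ge0$, the atom $\phi_{\xi,t}$ is bounded by $\varpi^{2s}$ on $\Bd$.
It vanishes outside a cap of volume $O(\varpi^{d+1})$ on which $r(x)<\varpi$.
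In particular, $\|\varpi^{-s-d/2}\phi_{\xi,t}\|_{L_2(\Bd)}\lesssim\varpi^\gamma$.
Let $u_0$ be the part of the integral with $\varpi\le\rho/2$, and let $u_1=u-u_0$.
Then $\|u_0\|_{L_2(\Bd)}\lesssim\rho^\gamma$, and $u_0=0$ where $r\ge\rho/2$.
By \eqref{eq:chart}, $u_1$ vanishes on $T_zY_z$ whenever $r(z)\ge\rho$.

\emph{Step 2: local estimates.}
Call $z\in\W$ \emph{outer} if $\rho\le r(z)\le4\rho$, and \emph{inner} if $r(z)>4\rho$.
Let $F_z=D(z,4)$ in the first case and $F_z=D(z,1/2)$ in the second.

The sets $T_z\Omega_0$ with $z$ inner and $F_z$ with $z$ outer cover $\Bd$.
Indeed, a point with $r(x)\ge2\rho$ lies in the cell of an inner or outer $z$.
If $r(x)<2\rho$, move $x$ radially to a point $x'$ with $r(x')=2\rho$.
Then $|x-x'|\le4\rho^2\le\rho$, so $\Delta(x,x')\le3\rho$.
The point $x'$ lies in $K_z$ for an outer $z$, and hence $x\in F_z$.

Suppose that $\varpi>\rho/2$ and $x\in H_{\xi,t}\cap F_z$.
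Since also $\varpi\ge r(x)$, we have $\varpi\ge r(z)/8$ for both types of $z$.
The distances of $\hat x$ and $\hat z$ from the line $\R(\xi,0)$ are $\varpi$ and $\sqrt{1-(\xi\cdot z)^2}$, and they differ by at most $4r(z)$.
Lemma~\ref{lem:geo}(i) gives $|A_z\xi|\lesssim r(z)\varpi$.
Define
\[
 q_z(\xi,t):=\Bigl(\frac{r(z)}{\varpi}\Bigr)^{d/2}
 \mathbf 1\{\varpi>\rho/2,\ H_{\xi,t}\cap F_z\ne\varnothing\},
 \qquad M_z:=\int q_z\dd|\mu|.
\]
An atom whose hyperplane misses the convex set $F_z$ is a polynomial there.
For the other atoms, $\phi_{\xi,t}\circ T_z$ is $(9\tau_0|A_z\xi|)^s$ times an atom.
Thus $u_1\circ T_z$ agrees on $T_z^{-1}F_z\supset\Omega$ with a function $v_z\in\K(Cr(z)^{s-d/2}M_z)$, which vanishes on $Y_z$.
A change of variables gives
\begin{equation}\label{eq:inner}
 \|u_1\|_{L_2(T_z\Omega_0)}\lesssim r(z)^\gamma\Rloc(Y_z)M_z.
\end{equation}

By Lemma~\ref{lem:geo}(iii), $T_z^{-1}F_z$ lies in a ball of fixed radius, and every hyperplane in the representation of $v_z$ meets this ball.
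The integral part of $v_z$ is therefore $O(r(z)^{s-d/2}M_z)$ on the ball.
The polynomial part is controlled there by its $L_2(\Omega_0)$ norm.
Consequently,
\begin{equation}\label{eq:outer}
 \|u_1\|_{L_2(F_z)}\lesssim r(z)^\gamma\bigl(1+\Rloc(Y_z)\bigr)M_z.
\end{equation}

\emph{Step 3: summation.}
We use \eqref{eq:inner} for inner $z$ and \eqref{eq:outer} for outer $z$.
It remains to show that $\sum_zM_z^2\lesssim1$.
By Minkowski's inequality, it suffices to prove $\sum_zq_z(\xi,t)^2\lesssim1$ for each $(\xi,t)$.

Fix $\sigma\in2^{\mathbb Z}$, and count the $z$ with $\sigma/2<r(z)\le\sigma$ and $q_z(\xi,t)\ne0$.
If there are any, then $\sigma\le16\varpi$.
For each of them choose $x=t\xi+x'\in H_{\xi,t}\cap F_z$, where $x'\perp\xi$.
Then $r(x)\le5\sigma$ and $|x'|^2+r(x)^2=\varpi^2$, so $0\le\varpi-|x'|\le5\sigma$.

If $d\ge2$, it follows that $\hat z$ is within $O(\sigma)$ of $(H_{\xi,t}\cap\Sph)\times\{0\}$.
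This sphere has dimension $d-2$ and radius $\varpi$, so it is covered by $O((\varpi/\sigma)^{d-2})$ balls of radius $\sigma$.
If $d=1$, then $x=t\xi$ and $\varpi\asymp\sigma$.
In both cases the packing bound shows that the count is $O((\varpi/\sigma)^{d-2})$.
Hence
\[
 \sum_zq_z(\xi,t)^2\lesssim
 \sum_{\sigma\in2^{\mathbb Z},\ \sigma\le16\varpi}
 \Bigl(\frac\varpi\sigma\Bigr)^{d-2}\Bigl(\frac\sigma\varpi\Bigr)^{d}\lesssim1.\qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:direct} and Corollary~\ref{cor:fill}}\label{app:direct}

The local upper bound uses polynomial reproduction, as in \cite{NWW,LSZ}.
Let $k=\dim\Pi_s$, and fix a sufficiently large $C_0=C_0(d,s)$.
A \emph{residual operator at scale $\delta$} on a cube $J$ is a map
\[
 \E v(x)=v(x)-\sum_{i=1}^kc_i(x)v(y_i(x)),\qquad x\in J,
\]
that annihilates $\Pi_s$, where $c_i$ and $y_i$ are measurable, $\sum_i|c_i(x)|\le C_0$, and $|y_i(x)-x|\le C_0\delta$.
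An atom is a polynomial on each side of its hyperplane, so
\begin{equation}\label{eq:slab}
 |\E\phi_{\xi,t}(x)|\lesssim\delta^s\,\mathbf 1\{|\xi\cdot x-t|\le C_0\delta\}.
\end{equation}
Call a finite set $Y\subset\Omega$ \emph{$\delta$-dense} if every point of $[-2,2]^d$ is within $\delta$ of $Y$.

\begin{lemma}\label{lem:dense}
There is $\delta_0\in(0,1)$ such that every $\delta$-dense set $Y$ with $\delta\le\delta_0$ admits a residual operator at scale $\delta$ on $\Omega_0$ with all $y_i(x)\in Y$.
Moreover, $\Rloc(Y)\lesssim\delta^{\gamma}$.
\end{lemma}

\begin{proof}
Fix points $p_1,\dots,p_k\in\Bd$ that are unisolvent for $\Pi_s$.
Choose $L>1$ so that all perturbations of them by at most $1/L$ have uniformly bounded inverse Vandermonde matrices, and set $\delta_0=1/L$.
Let $y_i(x)$ be the point of $Y$ nearest to $x+L\delta p_i$, with ties broken by a fixed ordering.
Let $c_i(x)$ be the values at $x$ of the Lagrange basis for these points.
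This defines the operator.
If $v\in\K(1)$ vanishes on $Y$, then $v=\E v=\int\E\phi_{\xi,t}\dd\nu$ on $\Omega_0$.
By \eqref{eq:slab}, each integrand has $L_2$ norm $O(\delta^{s+1/2})$.
\end{proof}

For the lower bound, we place a bump in an empty ellipsoid and estimate its norm by Radon inversion; compare \cite{OWSS}.
The bump is differentiated in the radial direction.
This suppresses the hyperplanes that cut deep into the ball, whose weights are large.

\begin{lemma}\label{lem:bump}
Let $z\in\Bd$, $r=r(z)$ and $0<\eta_1\le\eta_2\le1/4$.
Let $A$ multiply $e_z$ by $\eta_1r^2$ and $e_z^\perp$ by $\eta_2r$.
If $z+A\Bd$ contains no point of $X$, then
\[
 \Rs(X)\gtrsim r^\gamma\eta_1^{\gamma}\eta_2^{(d-1)/2}.
\]
\end{lemma}

\begin{proof}
Fix a nonzero radial $\zeta\in C_c^\infty(\Bd)$, and let $u(x)=(\partial_{e_z}^d\zeta)(A^{-1}(x-z))$.
Then $u|_X=0$ and $\|u\|_{L_2(\Bd)}^2\asymp\det A=\eta_1\eta_2^{d-1}r^{d+1}$.
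It suffices to prove
\begin{equation}\label{eq:bumpnorm}
 \|u\|_{\V}\lesssim\eta_1^{-s}r^{d/2-s}.
\end{equation}
Fourier inversion in polar coordinates gives
\[
 u(x)=\int_{\Sph}g_\xi(\xi\cdot x)\dd\xi,\qquad
 g_\xi(t):=\frac1{2(2\pi)^d}\int_\R\widehat u(\omega\xi)|\omega|^{d-1}e^{i\omega t}\dd\omega.
\]
Taylor's formula for $g_\xi$ at $0$ then shows that, on $\Bd$,
\[
 u=P+\frac1{s!}\int_{\Sph}\int_0^1
 \Bigl[g_\xi^{(s+1)}(t)\phi_{\xi,t}+(-1)^{s+1}g_\xi^{(s+1)}(-t)\phi_{-\xi,t}\Bigr]\dd t\dd\xi,
\]
where $P$ is the Taylor polynomial of $u$ of degree $s$ at the origin.
If $P\ne0$, then $0\in z+A\Bd$, so $r\asymp1$ and $\|P\|_{\V}\lesssim\eta_1^{-s}$.
This is consistent with \eqref{eq:bumpnorm}, and we turn to the integral.

Put $\ell=|A\xi|$.
Rescaling $\omega$ gives
\[
 g_\xi^{(s+1)}(t)=\frac{\det A}{\ell^{d+s+1}}
 \Bigl(\frac{e_z\cdot A\xi}{\ell}\Bigr)^dG\Bigl(\frac{t-\xi\cdot z}{\ell}\Bigr),
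\]
where $\widehat G(\omega)$ is a constant multiple of $\omega^{d+s+1}|\omega|^{d-1}\widehat\zeta(\omega e_z)$.
This function is independent of $z$ and $\xi$ and has $2d+s$ integrable derivatives.
Thus $|G(y)|\lesssim(1+|y|)^{-2d-s}$.

Let $\sigma=\sqrt{1-(\xi\cdot z)^2}\ge r$.
Lemma~\ref{lem:geo}(i) gives $\eta_1r\sigma\le\ell\le\sigma^2$, and hence $|e_z\cdot A\xi|/\ell\le r/\sigma$.
If $t=\xi\cdot z+\ell y$, then $1-|t|\le\sigma^2(1+|y|)$.
Therefore
\[
 \int_{-1}^1w_s(|t|)\,|g_\xi^{(s+1)}(t)|\dd t
 \lesssim\frac{\det A}{\ell^{d+s}}\Bigl(\frac r\sigma\Bigr)^d\sigma^{s+d/2}
 \le\eta_1^{-s}r^{d/2-s}\frac{\det A}{|A\xi|^d}.
\]
Computing the volume of $A^{-1}\Bd$ in polar coordinates gives $\int_{\Sph}\det A\,|A\xi|^{-d}\dd\xi=|\Sph|$.
This proves \eqref{eq:bumpnorm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
If $\eta_X(z)>0$, Lemma~\ref{lem:geo}(ii) shows that $z+\frac14\eta_X(z)A_z\Bd$ contains no node.
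Lemma~\ref{lem:bump} with $\eta_1=\eta_2=\eta_X(z)/4$ gives the lower bound.

For the upper bound, take $\rho=L\rho_X$ with a large constant $L$.
Let $z\in\W$ satisfy $r(z)\ge\rho$, and let $y\in[-2,2]^d$.
Then $r(T_zy)>\rho_X$, so \eqref{eq:holes} provides a node $x'$ with $\Delta(T_zy,x')\le\rho_X$.
Both points lie in $D(z,1)$, and Lemma~\ref{lem:geo}(iii) gives
\[
 |T_z^{-1}x'-y|\le\delta:=\frac{\rho_X}{3\tau_0r(z)}\le\delta_0.
\]
Thus $Y_z$ is $\delta$-dense, and $r(z)^\gamma\Rloc(Y_z)\lesssim\rho_X^\gamma$ by Lemma~\ref{lem:dense}.
Proposition~\ref{prop:loc} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fill}]
We have $\Delta(x,y)^2\le|x-y|^2+|r(x)^2-r(y)^2|\le4|x-y|$, so $\rho_X\le2\sqrt h$.
Choose $z$ such that $r=r(z)$ and $\eta=\eta_X(z)$ satisfy $r\eta\ge\rho_X/2$.
The empty ellipsoid $z+\frac14\eta A_z\Bd$ contains a ball of radius $\eta r^2/4$.
Hence $\eta r^2\le4h$, and $\eta=(r\eta)^2/(\eta r^2)\ge\rho_X^2/(16h)$.
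Insert this in the lower bound $(r\eta)^\gamma\eta^{(d-1)/2}$ from \eqref{eq:direct}.
The final assertion follows from the two bounds and $\rho_X\le2\sqrt h$.
\end{proof}

To see that the upper exponent in \eqref{eq:direct} is optimal, take the ellipsoid of Lemma~\ref{lem:bump} with $\eta_1=\eta$ and $\eta_2=1/4$.
Let $X$ be an arbitrarily fine finite $\Delta$-net of its complement in $\Bd$.
Each point of the ellipsoid reaches the complement by moving at most $\eta r(z)^2$ parallel to $e_z$, which is a $\Delta$-distance $O(\eta r(z))$.
So $\eta_X\lesssim\eta$ on the ellipsoid, and $r\eta_X$ is arbitrarily small elsewhere.
Nevertheless, $\Rs(X)\gtrsim r(z)^\gamma\eta^{s+1/2}$.

\section{A Local Sampling Inequality}\label{app:local}

This appendix proves the following estimate.

\begin{proposition}\label{prop:local}
There is $m_0=m_0(d,s)$ such that, for every real $m\ge m_0$, some $Y\subset\Omega$ satisfies $\#Y\le m$ and $\Rloc(Y)\lesssim m^{-a}$.
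\end{proposition}

We first combine sparse uniform approximation with random sampling.
Voigtlaender \cite{Voigt} used this general strategy, together with a patching of local estimates, for Fourier-analytic Barron spaces.
It loses logarithmic factors.
To remove them, we superpose nets at all dyadic scales, in the spirit of the Danzer set constructions in \cite{SW}.
We then split a level set into widely separated clusters, an idea taken from Tao's $\eps$-removal argument \cite{Tao}.

\subsection{Level sets of functions vanishing on a net}

We use three known results.
\begin{enumerate}
 \item[(F1)] \cite[Theorem~2]{Siegel}.
 For every probability measure $\nu$ on $\Sph\times[-1,1]$ and every $N\ge1$, there is a probability measure $\nu'$ on the same set, supported on at most $N$ points, such that all derivatives of order $s$ of $\int\phi_{\xi,t}\dd(\nu-\nu')$ are $O(N^{-(d+1)/(2d)})$ uniformly on $\Bd$.
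 \item[(F2)] \cite{Warren,GJ}.
 A list of $n\ge W$ real polynomials of degree at most $D$ in $W$ variables has at most $(8eDn/W)^W$ sign vectors in $\{-1,0,1\}^n$.
 \item[(F3)] \cite{HW,BEHW}.
 Consider a countable family of events of VC dimension at most $V$, where $V\ge1$, and let $\theta,\eps\in(0,1]$.
 With probability at least $1-\eps$, an independent sample of size at least $C\theta^{-1}(V\log(2/\theta)+\log(2/\eps))$ meets every member of probability at least $\theta$.
 Here $C$ is absolute.
\end{enumerate}

Fix a residual operator $\E$ at scale $\delta$ on a cube $J$.
Let $\mathcal F_N$ be the family of sets $\{x\in J:|\E g(x)|>1\}$, where $g(x)=\sum_{j=1}^Nc_j(\omega_j\cdot x-t_j)_+^s$ has rational parameters $c_j,\omega_j,t_j$.
Call $Y$ a \emph{$\beta$-net} for $\E$ if, for each $N\in\{2,4,8,\dots\}$, it meets every $F\in\mathcal F_N$ with $|F|\ge\beta N\log N$.

\begin{lemma}\label{lem:net}
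Let $J'\supset J$ be a cube, $m\ge2$ and $0<\eps\le1/2$.
With probability at least $1-\eps$, a sample of $m$ independent uniform points in $J'$ is a $\beta$-net with $\beta=C|J'|\log(m/\eps)/m$, where $C=C(d,s)$.
\end{lemma}

\begin{proof}
The function $g$ has $W=N(d+2)$ parameters.
Suppose that $\mathcal F_N$ shatters $n\ge W$ points $x_l$.
Evaluating $\E g$ at these points involves $n(k+1)N$ linear forms in the parameters.
Once their signs are fixed, the $2n$ numbers $\E g(x_l)\pm1$ are polynomials of degree at most $s+1$ in the parameters.
Two applications of (F2) give $2^n\le(Cn)^{2W}$.
Thus $\mathcal F_N$ has VC dimension $O(N\log N)$.

For each $N$, set $\theta=\beta N\log N/|J'|\ge1/m$.
If $\theta>1$, there is nothing to check.
Otherwise (F3) applies with failure probability $\eps/N$, provided the constant in $\beta$ is large enough.
These probabilities sum to at most $\eps$.
\end{proof}

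From now on, $p:=(2d+1)/(d+1)$, so that $1\le2d/(d+1)<p<2$.

\begin{lemma}\label{lem:level}
Let $Y$ be a $\beta$-net for $\E$, and let $u$ be a continuous function that vanishes on $Y\cap J$.
If $\lambda>0$, $v\in\K(M)$ and $|u-\E v|\le\lambda/4$ on $J$, then
\[
 |\{x\in J:|u(x)|>\lambda\}|\lesssim\beta\,(\delta^sM/\lambda)^p.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:slab}, the set is empty unless $\delta^sM/\lambda\gtrsim1$, which we assume.
Write $v$ as in \eqref{eq:K}.
Bounds on derivatives of order $s$ are invariant under the rescaling $v\mapsto L^{-s}v(L\,\cdot)$, so (F1) holds on arbitrarily large balls with the same constant.
Apply it to the positive and negative parts of $\nu$.
For even $N$, we get a network $g$ with $N$ neurons such that the derivatives of order $s$ of $v-P-g$ are $O(MN^{-(d+1)/(2d)})$ on the $C_0\delta$-neighborhood of $J$.
Since $\E$ annihilates $\Pi_s$, Taylor's formula gives
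\[
 \sup_J|\E(v-g)|\lesssim\delta^sMN^{-(d+1)/(2d)}.
\]
Choose a power of two $N\ge2$ with $N\lesssim(\delta^sM/\lambda)^{2d/(d+1)}$ for which the left-hand side is at most $\lambda/8$.
After a small perturbation, $2g/\lambda$ has rational parameters and $|u-\E g|\le\lambda/2$ on $J$.
The set $F=\{x\in J:|\E g(x)|>\lambda/2\}$ belongs to $\mathcal F_N$, contains the level set, and misses $Y$.
Hence $|F|<\beta N\log N\lesssim\beta(\delta^sM/\lambda)^p$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

For $d=1$ we have $a=\gamma$, and Lemma~\ref{lem:dense} applies to a uniform grid.
Let $d\ge2$.
For a power of two $R\ge2$, put $J_0=[-R,R)^d$ and $J_1=[-3R,3R)^d$.
We construct $Z\subset J_1$ with $\#Z\lesssim R^d$ such that
\begin{equation}\label{eq:scaled}
 \|u\|_{L_2(J_0)}\lesssim1\qquad\text{whenever }u\in\K(1),\ u|_Z=0.
\end{equation}
Applying this to $u=R^sv(\cdot/R)$ gives $\Rloc(Z/R)\lesssim R^{-s-d/2}$, which proves the proposition.
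All dyadic cubes below are half-open, and $B(x,L)$ denotes a closed Euclidean ball.

\paragraph{Step 1: the nodes.}
Fix a unisolvent set $U\subset[0,1)^d$ of $k$ points.
On each unit cube $y+[0,1)^d\subset J_1$, $y\in\mathbb Z^d$, let $\E v$ be $v$ minus its Lagrange interpolant at $y+U$.
This is a residual operator at scale $1$.
The function $\E\phi_{\xi,t}$ vanishes on every unit cube whose closure misses $H_{\xi,t}$.
On each of the other unit cubes, it is bounded and Lipschitz with uniform constants.

For every dyadic cube $J\subset J_1$ of side $2^j\in[2,R]$, Lemma~\ref{lem:net} provides a $Cj^3$-net for $\E$ on $J$ with at most $2^{jd}/j^2+2$ points.
Let $Z$ be the union of these nets and of $(U+\mathbb Z^d)\cap J_1$.
Then
\[
 \#Z\lesssim R^d+\sum_{j\ge1}(R/2^j)^d(2^{jd}j^{-2}+2)\lesssim R^d.
\]

Fix $u=P+\int\phi_{\xi,t}\dd\nu\in\K(1)$ with $u|_Z=0$.
Then $u=\E u$ on $J_1$.
So $|u|\lesssim1$ there, and $u$ is uniformly Lipschitz on each unit cube.
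For a dyadic cube $J\subset J_1$ of side $\ell\in[2,R]$, Lemma~\ref{lem:level} gives
\begin{equation}\label{eq:level}
 |\{x\in J:|u|>\lambda\}|\lesssim(M/\lambda)^p\log^3\ell
 \quad\text{if }\ \sup_J|u-\E v|\le\lambda/4\ \text{ for some }v\in\K(M).
\end{equation}
Take $v=u$ and integrate in $\lambda$.
Since $p<2$ and $u$ is bounded, we obtain
\begin{equation}\label{eq:logL2}
 \|u\|_{L_2(B(x,L))}^2\lesssim\log^3L,\qquad x\in J_0,\quad2\le L\le R.
\end{equation}
We also have
\begin{equation}\label{eq:growth}
 |u(y)|\lesssim(1+|y-x|)^s,\qquad x\in J_0,\quad y\in\R^d.
\end{equation}
Indeed, by \eqref{eq:flip} we can rewrite $u$ so that all its atoms vanish at $x$.
The integral part is then at most $|y-x|^s$ in modulus.
The polynomial part is bounded on the unit cube containing $x$, because $u$ is.

\paragraph{Step 2: a thin set of directions contributes little.}
Let $0<\lambda\le\lambda_0$, where $\lambda_0=\lambda_0(d,s)$ is small, and set
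\[
 \tau=\lambda^2,\qquad \bar n=\lambda^{-2d-4},\qquad \kappa=\lambda^{4d+10},\qquad
 R_*=\tau^{-d-1}\Bigl(\frac{\bar n}{\kappa\tau}\Bigr)^{d+s+1}.
\]
Thus $R_*$ is a fixed power of $1/\lambda$.
Fix a smooth even function $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$.
Given at most $\bar n$ unit vectors $e_i$, let
\[
 b(\xi)=1-\prod_i\bigl(1-\chi(\xi\cdot e_i/\kappa)\bigr).
\]
This function is even and takes values in $[0,1]$.
It equals $1$ if $|\xi\cdot e_i|\le\kappa$ for some $i$, and its support in $\Sph$ has measure $O(\bar n\kappa)$.
We claim that, if $R\ge R_*$, then
\begin{equation}\label{eq:directions}
 \Bigl|\int b(\xi)\,\E\phi_{\xi,t}(x)\dd\nu(\xi,t)\Bigr|\lesssim\lambda^2,\qquad x\in J_0.
\end{equation}

Translate coordinates so that $x=0$.
The functional $v\mapsto\E v(0)$ is a measure $\Lambda$ of bounded mass supported in $B(0,\sqrt d)$.
The functions $E_\xi(t)=\int\phi_{\xi,t}\dd\Lambda$ are supported in $|t|\le\sqrt d$ and are uniformly bounded and Lipschitz.
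Define $\varphi$ on $\R$ by $\widehat\varphi(\omega)=\chi(\tau\omega)-\chi(\omega/\tau)$.
The first term gives an approximate identity of width $\tau$, and the second gives a kernel bounded by $O(\tau)$.
Hence $\|E_\xi-\varphi*E_\xi\|_\infty\lesssim\tau$.

Define $\Psi$ on $\R^d$ by
\[
 \widehat\Psi(\omega)=b(\omega/|\omega|)\,\widehat\varphi(|\omega|)\,\widehat\Lambda(\omega).
\]
This transform is smooth and supported in $\tau\le|\omega|\le2/\tau$.
So $\Psi$ is a Schwartz function orthogonal to all polynomials.
Restricting $\widehat\Psi$ to the line $\R\xi$ shows that the image of $\Psi(y)\dd y$ under $y\mapsto\xi\cdot y$ is $b(\xi)$ times the convolution of $\varphi$ with the image of $\Lambda$.
Therefore $\int\Psi\phi_{\xi,t}\dd y=b(\xi)(\varphi*E_\xi)(t)$, and Fubini's theorem gives
\[
 \int b(\xi)E_\xi(t)\dd\nu=\int_{\R^d}\Psi u\dd y+O(\tau).
\]

By Plancherel's theorem, $\|\Psi\|_2^2\lesssim\bar n\kappa\tau^{-d}=\lambda^6$.
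The derivatives of $\widehat\Psi$ of order $d+s+1$ are $O((\bar n/(\kappa\tau))^{d+s+1})$, and its support has volume $O(\tau^{-d})$.
Integration by parts gives $|\Psi(y)|\lesssim\tau R_*|y|^{-d-s-1}$.
Using \eqref{eq:logL2} on $B(0,R_*)$ and \eqref{eq:growth} outside this ball, we find
\[
 \Bigl|\int\Psi u\dd y\Bigr|\lesssim\lambda^3\log^{3/2}R_*+\tau\lesssim\lambda^2.
\]
This proves \eqref{eq:directions}.

\paragraph{Step 3: a level set bound independent of $R$.}
We show that
\begin{equation}\label{eq:global}
 |\{x\in J_0:|u(x)|>2\lambda\}|\lesssim\lambda^{-p}\log^7(1/\lambda),\qquad0<\lambda\le\lambda_0.
\end{equation}
Since $u$ is bounded on $J_0$ and $p<2$, integration in $\lambda$ then gives \eqref{eq:scaled}.
If $R<R_*$, then \eqref{eq:global} follows from \eqref{eq:level} with $v=u$ and $\ell=R$.
Assume that $R\ge R_*$.

Divide $J_0$ into dyadic cubes of side $\asymp\lambda$, small enough that $u$ oscillates by at most $\lambda$ on each.
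Let $S$ be the set of centers of those cubes that meet $\{|u|>2\lambda\}$.
Then $|u|>\lambda$ on these cubes.
We may assume $S\ne\varnothing$.
Choose $S'\subset S$ with $\#S'=\min\{\#S,\lfloor\lambda^{-d-2}\rfloor\}$.

We cluster $S'$ by the usual ball-growing procedure \cite{Awerbuch}, with radii $R_i=\kappa^{-2(i+1)}$, $i\ge0$.
Pick a remaining point $x\in S'$, and let $N_i$ be the number of remaining points in $B(x,R_i)$.
Take the least $i$ with $N_{i+1}\le2N_i$.
Then $N_i\ge2^i$, so $i\le\log_2\#S'$.
Mark the remaining points in $B(x,R_i)$, remove all points in $B(x,R_{i+1})$, and repeat.

At the end, at least half of $S'$ is marked.
Keep the value of $i$ that accounts for the most marked points.
The corresponding centers $x_1,\dots,x_Q$ are more than $R_{i+1}$ apart, and
\begin{equation}\label{eq:clusters}
 \#\Bigl(S'\cap\bigcup_lB(x_l,R_i)\Bigr)\gtrsim\frac{\#S'}{\log(1/\lambda)},
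 \qquad\log R_i\lesssim\log^2(1/\lambda).
\end{equation}

Apply Step~2 to the directions of the vectors $x_l-x_{l'}$, $l\ne l'$.
There are at most $Q^2\le\bar n$ of them.
Put $B_l=B(x_l,(1+\sqrt d)R_i)$.
If $H_{\xi,t}$ meets both $B_l$ and $B_{l'}$, then
\[
 \frac{|\xi\cdot(x_l-x_{l'})|}{|x_l-x_{l'}|}\le2(1+\sqrt d)\kappa^2\le\kappa,
\]
and hence $b(\xi)=1$.
Let $\nu_l$ be the restriction of $(1-b)\nu$ to the hyperplanes that meet $B_l$.
It follows that the masses $M_l=\|\nu_l\|$ satisfy $\sum_lM_l\le1$.

Let $\ell$ be the largest power of two not exceeding $\min\{R,R_i\}$.
For each $l$, there are $O(1)$ dyadic cubes $J\subset J_0$ of side $\ell$ that meet $B(x_l,R_i)$, and their closures lie in $B_l$.
On these cubes, with $v_l=\int\phi_{\xi,t}\dd\nu_l$, estimate \eqref{eq:directions} gives
\[
 |u-\E v_l|=\Bigl|\int b(\xi)\,\E\phi_{\xi,t}\dd\nu\Bigr|\le C\lambda^2\le\lambda/4.
\]
They also contain every small cube whose center lies in $S'\cap B(x_l,R_i)$.
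Combining \eqref{eq:level} and \eqref{eq:clusters}, and using $p\ge1$, we get
\[
 \frac{\lambda^d\,\#S'}{\log(1/\lambda)}
 \lesssim\sum_l(M_l/\lambda)^p\log^3R_i\lesssim\lambda^{-p}\log^6(1/\lambda).
\]
Because $p<2$, this forces $\#S'<\lfloor\lambda^{-d-2}\rfloor$ when $\lambda_0$ is small enough.
Thus $S'=S$, and the last display gives \eqref{eq:global}.\qed

\section{Proofs of Theorems~\ref{thm:cells}, \ref{thm:optimal} and~\ref{thm:random}}\label{app:opt}

Write $\Phi=\max_zr(z)^\gamma(1+m_z)^{-a}$, and for $\eps>0$ put $n_z(\eps)=(r(z)^\gamma/\eps)^{1/a}$.

\begin{proof}[Proof of Theorem~\ref{thm:cells}]
Suppose that $\#(X\cap K_z)=m_z$, and let $r=r(z)$ and $0<\eta\le\tau_0/2$.
Nodes outside $D(z,\tau_0)$ are at $\Delta$-distance at least $\eta r$ from $D(z,\tau_0/2)$.
For each of the other nodes, the points of $D(z,\tau_0/2)$ within $\Delta$-distance $\eta r$ of it have volume $O(\eta^dr^{d+1})$, by Lemma~\ref{lem:geo}(iii).
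There are at most $m_z$ such nodes.
Taking $\eta=c(1+m_z)^{-1/d}$ with $c$ small and comparing with \eqref{eq:chart}, we find a point
\begin{equation}\label{eq:hole}
 x\in K_z\quad\text{with}\quad\eta_X(x)\gtrsim(1+m_z)^{-1/d}.
\end{equation}
Theorem~\ref{thm:direct} gives $\Rs(X)\gtrsim r^\gamma(1+m_z)^{-a}$, and hence $\Rs(X)\gtrsim\Phi$.
(For $X=\varnothing$, both sides are $\asymp1$.)

For the upper bound, let $\eps=L\Phi$ with a large constant $L$.
We have $n_z(\eps)\ge m_0$ exactly when $r(z)\ge\rho:=(m_0^a\eps)^{1/\gamma}$.
For each such $z$, Proposition~\ref{prop:local} gives $Y'_z\subset\Omega$ with $\#Y'_z\le n_z(\eps)$ and $r(z)^\gamma\Rloc(Y'_z)\lesssim\eps$.
By Proposition~\ref{prop:loc}, the set $X'=\bigcup_zT_zY'_z$ satisfies $\Rs(X')\lesssim\eps$.

If $T_{z'}\Omega$ meets $K_z$, then $r(z')\asymp r(z)$ and $\Delta(z,z')\lesssim r(z)$.
The packing bound allows only $O(1)$ such $z'$, so
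\[
 \#(X'\cap K_z)\le Cn_z(\eps)\le CL^{-1/a}(1+m_z)<1+m_z
\]
for large $L$.
Add arbitrary nodes until each cell contains exactly $m_z$ of them.
This does not increase $\Rs$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
The inequality $\Phi\le\eps$ holds if and only if $m_z\ge\lceil n_z(\eps)\rceil-1$ for all $z$.
By Theorem~\ref{thm:cells},
\[
 \inf_{\#X\le n}\Rs(X)\asymp\inf\{\eps:N(\eps)\le n\},
 \qquad N(\eps):=\sum_{z\in\W}\bigl(\lceil n_z(\eps)\rceil-1\bigr).
\]
A summand is at most $n_z(\eps)$.
It vanishes when $n_z(\eps)\le1$ and is at least $n_z(\eps)/2$ when $n_z(\eps)\ge2$.
Group the points according to $4^{-j-1}\le r(z)\le4^{-j}$ and use \eqref{eq:count}.
For small $\eps$, this gives
\[
 N(\eps)\asymp\eps^{-1/a}\sum_{j\ge0,\ 4^j\le\eps^{-1/\gamma}}4^{j(d-1-\gamma/a)},
 \qquad d-1-\frac\gamma a=\frac{d(d-2)-2s}{d+2s}.
\]
In the three cases of the theorem, $N(\eps)$ therefore has order $\eps^{-1/a}$, $\eps^{-1/a}\log(1/\eps)$ and $\eps^{-(d-1)/\gamma}$, respectively.
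Inverting these relations proves the result for large $n$.
The remaining values of $n$ are absorbed in the constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Constants may now depend on $\alpha$.
Let $\theta=d+1+2\alpha>d-1$.
The claimed exponent is $\min\{a,\gamma/\theta\}$.

\emph{Upper bound.}
Let $\rho=(L\log n/n)^{1/\theta}$ with a large constant $L$, and fix $z\in\W$ with $r(z)\ge\rho$.
The sampling distribution dominates $\pi_z$ times the uniform distribution on $T_z\Omega$, where $\pi_z\asymp r(z)^\theta$.
We may therefore generate each node from a mixture in which this uniform component has probability $\pi_z$.
Put $m=\lfloor n\pi_z/4\rfloor\gtrsim L\log n$.
By Chernoff's bound, at least $2m$ nodes come from this component, except with probability $n^{-2}$.

Pull these nodes back to $\Omega$.
A union bound over a grid shows that the first $m$ are $\delta$-dense with $\delta=C(\log n/m)^{1/d}\le\delta_0$, except with probability $n^{-2}$.
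Condition on them, and take the operator $\E$ of Lemma~\ref{lem:dense}.
By Lemma~\ref{lem:net}, the next $m$ nodes form a $\beta$-net for $\E$ with $\beta\lesssim\delta^d$, again except with probability $n^{-2}$.

If $v\in\K(1)$ vanishes on $Y_z$, then $v=\E v$ and $|v|\lesssim\delta^s$ on $\Omega_0$.
Lemma~\ref{lem:level} gives
\[
 \|v\|_{L_2(\Omega_0)}^2\lesssim\int_0^{C\delta^s}\lambda\,\delta^d(\delta^s/\lambda)^p\dd\lambda\lesssim\delta^{d+2s}.
\]
Thus $\Rloc(Y_z)\lesssim(\log n/m)^a\lesssim(\rho/r(z))^{\theta a}$.
By \eqref{eq:count}, only $O(\rho^{1-d})=O(n)$ points $z$ are involved, so all these bounds hold together with probability $1-O(1/n)$.
Proposition~\ref{prop:loc} then yields
\[
 \Rs(X_n)\lesssim\max_{\rho\le r\le1}r^\gamma(\rho/r)^{\theta a}=\rho^{\min\{\gamma,\theta a\}}.
\]

\emph{Lower bound.}
Consider at least $n^b$ disjoint sets, with $b>0$ fixed, each of probability at most $b\log n/(4n)$.
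The expected number of sets containing no node is at least $n^{b/2}$ for large $n$.
The events of being empty are pairwise negatively correlated, since $1-\pi-\pi'\le(1-\pi)(1-\pi')$.
The variance of this number is therefore at most its mean.
By Chebyshev's inequality, some set is empty with probability tending to one.

Apply this first to the sets $D(z,\tau_0)$ with $z\in\W$ and $\rho'\le r(z)\le4\rho'$, where $\rho'=(c\log n/n)^{1/\theta}$.
By \eqref{eq:chart} and \eqref{eq:count}, the hypotheses hold with $b=(d-1)/(2\theta)$ if $c$ is small.
For an empty set we have $\eta_{X_n}(z)\ge\tau_0$, so Theorem~\ref{thm:direct} gives $\Rs(X_n)\gtrsim(\log n/n)^{\gamma/\theta}$.
Apply it next, with $b=1/2$, to disjoint Euclidean balls of radius $(c\log n/n)^{1/d}$ in $\frac12\Bd$.
Theorem~\ref{thm:direct} now gives $\Rs(X_n)\gtrsim(\log n/n)^a$.
\end{proof}

Finally, we verify the remaining half of Remark~\ref{rem:sharp}.
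Fix $z\in\W$ and prescribe $m_z=m$.
Choose the other counts so large that the maximum defining $\Phi$ is attained at $z$; only finitely many need be nonzero.
Theorem~\ref{thm:cells} gives a set with $\Rs(X)\lesssim r(z)^\gamma m^{-(s+d/2)/d}$, while \eqref{eq:hole} gives $\eta_X\gtrsim m^{-1/d}$ somewhere in $K_z$.
Letting $m\to\infty$ shows that the exponent $s+d/2$ in \eqref{eq:direct} cannot be lowered.

\section{Table of Notation}\label{app:not}

\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Notation & Meaning & Defined in\\
\midrule
$\gamma$, $a$ & The exponents $s+1/2$ and $1/2+s/d$ & Section~\ref{sec:prelim}\\
$\phi_{\xi,t}$, $H_{\xi,t}$, $w_s$ & Ridge atom, its hyperplane, and the weight & Section~\ref{sec:prelim}\\
$\Rs(X)$ & Worst-case error for zero data & Section~\ref{sec:prelim}\\
$r(x)$, $\Delta$, $D(z,\tau)$ & Height, distance and balls on the hemisphere & Section~\ref{sec:geometry}\\
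$\eta_X$, $\rho_X$ & Relative hole size and largest hole & \eqref{eq:holes}\\
$\W$, $K_z$ & Cell centers and cells & Section~\ref{sec:geometry}\\
$A_z$, $T_z$, $\Omega_0$, $\Omega$ & Affine charts and reference cubes & Appendix~\ref{app:loc}\\
$\K(M)$, $\Rloc(Y)$ & Local unweighted class and its error & Appendix~\ref{app:loc}\\
$\E$ & Residual operator & Appendix~\ref{app:direct}\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
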